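# The Laws of Graphical Closure Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical closure lattice of a finite deterministic Bayesian network is known to be join-semidistributive. We determine all universal laws of these lattices. Their identities follow from a single identity in four variables, which has the form of a Leibniz rule. If directed cycles are allowed, every universal law follows from this identity and join-semidistributivity. For acyclic networks we give a complete infinite list of axioms, and we show that no list in boundedly many variables is complete. A finite lattice embeds in the lattice of an acyclic network if and only if it satisfies the identity and is lower bounded. Validity is PSPACE-complete for identities and EXPTIME-complete for quasi-identities.

## 1 Introduction

The paper *A Lattice Approach to Bayesian Networks*, cited below as LABN, attaches a lattice to a deterministic Bayesian network. Its elements are the sets of variables that contain everything they graphically determine. LABN proves that this lattice is join-semidistributive, and proposes lattices as a language for causation. One may then ask which general statements in this language are true. Is join-semidistributivity the only law, and which laws express the absence of causal loops? By a *law* we mean a universal first-order sentence in $\vee$ and $\wedge$ that holds in the lattices of all finite networks of a given kind. We shall see that there is one more basic law, an identity, and that it generates all the identities (Theorem 11). With join-semidistributivity it generates all laws of networks with feedback (Theorem 12). Acyclicity is invisible to identities, and it takes infinitely many axioms to express it (Theorems 13 and 16).

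Three lines of earlier work are relevant. Graphical determination is part of the *D*-separation criterion of Geiger, Verma & Pearl (1990), and lattices of functional dependence are studied further in Harremoës (2015). The complements of our closed sets form the node-search antimatroid of a directed graph. Nakamura (2003) characterized these antimatroids by an excluded minor, which describes the set systems themselves but not their laws or their sublattices. In lattice theory the closest work is Semenova & Wehrung (2004), who characterized the sublattices of lattices of order-convex sets by three identities, and Adaricheva, Gorbunov & Tumanov (2003), who showed that convex geometries in general obey no quasi-identities beyond the consequences of join-semidistributivity. We know of no earlier axiomatization for the lattices considered here. For lattice terminology we refer to Freese, Ježek & Nation (1995).

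## 2 Graphical closure and boundaries

**Definition 1** *A* network *is a finite directed graph without arrows $v\to v$. Directed cycles are allowed unless the network is said to be acyclic. A* source *is a node without parents. A* history *of a node $v$ is a directed walk from a source to $v$, both ends included. The* graphical closure *$cl(A)$ of a set $A$ of nodes consists of the nodes all of whose histories meet $A$.*

A history that avoids $A$ also avoids $cl(A)$, because its initial segments are histories. Hence $cl$ is a closure operator. The closed sets of a network $N$ form a lattice $G(N)$ with $X\wedge Y=X\cap Y$ and $X\vee Y=cl(X\cup Y)$. If $N$ is the Hasse diagram of a poset, which LABN calls a non-Austrian graph, this is the graphical closure lattice of LABN.

The *boundary* $\partial X$ of a set $X$ consists of the nodes in $X$ that are sources or have a parent outside $X$.

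**Lemma 2** *Let $A$, $X$ and $Y$ be sets of nodes in a network.*

1. *If $X$ is closed then $X=cl(\partial X)$.*
2. *$\partial\, cl(A)\subseteq A$.*
3. *$\partial(X\cap Y)=(\partial X\cap Y)\cup(X\cap\partial Y)$.*
4. *If the network is acyclic, then $X$ is closed if and only if every non-source outside $X$ has a parent outside $X$.*

**Proof.** For 1, take a history of a node in $X$. Its first node in $X$ belongs to $\partial X$.

For 2, let $v\in\partial\,cl(A)$. If $v$ is a source, its one-node history meets $A$. Otherwise some parent of $v$ has a history avoiding $A$. Extended by $v$ this history must meet $A$, so $v\in A$.

Part 3 is immediate from the definition.

In 4 the condition is clearly necessary. If it holds, we can walk backwards from any node outside $X$ without entering $X$, and by acyclicity we reach a source. ■

The next proposition is essentially known from the completeness of *D*-separation. It shows that $G(N)$ records exactly the functional dependences that the graph forces.

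**Proposition 3** *Let $N$ be acyclic. There are random variables at the nodes, independent and non-constant at the sources and functions of their parents elsewhere, such that a set $A$ determines a node $v$ if and only if $v\in cl(A)$.*

**Proof.** For each closed set $C$ define bits $\xi^C_v$ as follows. They are $0$ on $C$. At the sources outside $C$ they are fair, and all these fair bits are independent. At the remaining nodes they are the maximum of the bits $\xi^C$ of the parents. Place the tuple $(\xi_v^C)_C$ at $v$.

A node in $cl(A)\setminus A$ is a non-source with all its parents in $cl(A)$, so $A$ determines $cl(A)$ by induction. If $v\notin C=cl(A)$, then $\xi^C_v$ is non-constant and independent of the variables in $A$. ■

## 3 The Leibniz identity and foundation

We shall consider three properties of a lattice. The first two are the following.

**Leibniz identity**

$$(a\vee b)\wedge(c\vee d)=\big(a\wedge(c\vee d)\big)\vee\big(b\wedge(c\vee d)\big)\vee\big((a\vee b)\wedge c\big)\vee\big((a\vee b)\wedge d\big).$$

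**Join-semidistributivity**

$x\vee z=y\vee z$ implies $x\vee z=(x\wedge y)\vee z$.

A lattice that satisfies the first will be called a *Leibniz lattice*. The name refers to part 3 of Lemma 2, a product rule for boundaries of the kind emphasized by Lawvere (1991). The Bond identity of Semenova & Wehrung (2004) also expands a meet of two joins, but it has an extra variable and two extra joinands.

For the third property, think of a pair $(x,z)$ as the part of $x$ that is not contained in $z$.

**Definition 4** *Let $P$ be a finite set of pairs of lattice elements. A pair $(x,z)$ is* explained by *$P$ if there are an element $y$ and a possibly empty sequence $(x_1,z_1),\dots,(x_m,z_m)$ in $P$ such that, with $w_0=y$ and $w_k=w_{k-1}\vee x_k$,*

$$x\le w_m,\qquad x\wedge y\le z,\qquad\text{and}\qquad x\wedge x_k\le z,\quad z_k\le w_{k-1}\quad\text{for }1\le k\le m.$$

**Foundation**

If every pair in $P$ is explained by $P$, then $x\le z$ for all $(x,z)\in P$.

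Thus foundation forbids circular explanations. Once the size of $P$ and the index sequences are fixed, it is a finite conjunction of quasi-identities. So it is a scheme of quasi-identities.

**Theorem 5** *For every network $N$ the lattice $G(N)$ is a join-semidistributive Leibniz lattice. If $N$ is acyclic then $G(N)$ satisfies foundation.*

**Proof.** Let $M=(A\vee B)\wedge(C\vee D)$. By parts 2 and 3 of Lemma 2,

$$\partial M\subseteq\big((A\cup B)\cap(C\vee D)\big)\cup\big((A\vee B)\cap(C\cup D)\big)\subseteq M.$$

Taking closures gives the Leibniz identity.

Join-semidistributivity is proved as in LABN. If $W=X\vee Z=Y\vee Z$ then $\partial W\subseteq(X\cup Z)\cap(Y\cup Z)$, so $W=(X\wedge Y)\vee Z$.

Let $N$ be acyclic and let every pair in $P$ be explained by $P$. Take $(X,Z)\in P$ and $v\in X\setminus Z$. In the notation of Definition 4, the node $v$ lies in $W_m$, but not in $W_0$ or in any $X_k$. Choose $k$ with $v\in W_k\setminus W_{k-1}$. Some history of $v$ avoids $W_{k-1}$, and this history must meet $X_k$ in a node $u\ne v$. Since $Z_k\subseteq W_{k-1}$ we have $u\in X_k\setminus Z_k$. Thus every node in $\bigcup_{(X,Z)\in P}(X\setminus Z)$ has a proper ancestor in this union, so the union is empty. ■

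**Example 6** *Take five variables $a,b,c,d,x$, where the pair $a,b$ determines $x$, the pair $c,d$ determines $x$, and there are no other dependences. The closed sets are the relatively convex subsets of the corners and the centre of a square, so their lattice is join-semidistributive. The left side of the Leibniz identity is $\{x\}$ and the right side is empty. Hence this lattice does not embed in any $G(N)$.*

**Example 7** *The five-element modular, non-distributive lattice is the causal loop $Z=X\oplus Y$ of LABN. It is not join-semidistributive, but it is a Leibniz lattice. Indeed, the identity is trivial when $a,b$ or $c,d$ are comparable, and otherwise both sides equal $1$.*

We shall always use the identity in the following form.

**Lemma 8** *Let $A_1,\dots,A_n$ be finite non-empty subsets of a Leibniz lattice and put $m=\bigwedge_i\bigvee A_i$. Then*

$$m=\bigvee\{m\wedge a: a\in A_1\cup\dots\cup A_n\}.$$

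**Proof.** The case $n=1$ is trivial. For $n=2$ we use induction on $|A_1|+|A_2|$. If one of the sets is a singleton $\{a\}$, then $m\wedge a=m$. Otherwise split each set into two non-empty proper parts. The Leibniz identity writes $m$ as a join of four elements $m'\le m$ to which the induction hypothesis applies, and $m'\wedge a\le m\wedge a$.

For $n>2$ put $m'=\bigwedge_{i<n}\bigvee A_i$. By induction $m'=\bigvee A$, where $A=\{m'\wedge a:a\in A_1\cup\dots\cup A_{n-1}\}$. Now apply the case $n=2$ to $A$ and $A_n$. ■

## 4 The identities of graphical closure lattices

All our representations come from labelling the nodes of a network by lattice elements. We say that a pair $(a,b)$ is *active at* $x$ if $x\le a\vee b$ while $x\nleq a$ and $x\nleq b$.

**Lemma 9** *Let each node $v$ of a network $N$ have a label $\lambda(v)$ in a lattice $L$, and put $\varphi(a)=\{v:\lambda(v)\le a\}$.*

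1. *$\varphi(a\wedge b)=\varphi(a)\cap\varphi(b)$.*
2. *Assume that $\varphi(a\vee b)$ is closed. Assume also that every node at whose label $(a,b)$ is active is a non-source with all its parents in $\varphi(a\vee b)$. Then $\varphi(a\vee b)=cl(\varphi(a)\cup\varphi(b))$.*
3. *Assume that $N$ is acyclic and that the label of each non-source is below the join of the labels of its parents. Then every $\varphi(a)$ is closed.*

**Proof.** Part 1 is clear. In part 2 we have $\partial\varphi(a\vee b)\subseteq\varphi(a)\cup\varphi(b)\subseteq\varphi(a\vee b)$, and we take closures. Part 3 follows from part 4 of Lemma 2. ■

As a first application we show that acyclic networks and posets have the same laws.

**Proposition 10** *If $N$ is acyclic then $G(N)$ embeds in $G(N')$, where $N'$ is the Hasse diagram of a finite poset.*

**Proof.** Obtain $N'$ by inserting a new node in every arrow. Every arrow of $N'$ leaves a node with one child or enters a node with one parent, so $N'$ is a Hasse diagram. Give an old node $v$ the label $cl(\{v\})\in G(N)$, and give the new node on $u\to v$ the label of $u$. The hypothesis of part 3 of Lemma 9 is satisfied.

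Suppose that $(X,Y)$ is active at the label of an old node $v$. Then $v\notin\partial(X\vee Y)$ by Lemma 2, so $v$ has parents and they all lie in $X\vee Y$. A new node has just one parent, with the same label. Hence part 2 applies, and $\varphi$ is a homomorphism. It is injective because the old nodes in $\varphi(X)$ are the elements of $X$. ■

**Theorem 11** *For a lattice identity the following conditions are equivalent:*

1. *It holds in all Leibniz lattices.*
2. *It holds in $G(N)$ for all networks $N$.*
3. *It holds in the graphical closure lattices of all finite posets.*

**Proof.** Theorem 5 gives 1 ⇒ 2, and 2 ⇒ 3 is trivial. Assume that an inequality $s\le t$ between terms satisfies 3. By Proposition 10 it holds for all acyclic networks. We construct one such network from $s$.

For a term $u$ define a set of terms $[u]$ by $[a\wedge b]=[a]\cup[b]$, and $[u]=\{u\}$ if $u$ is a variable or a join. The nodes of the network $N_s$ are the non-empty sets $\Gamma$ of subterms of $s$ that are variables or joins. Let $\Gamma^\circ$ be the set of joins in $\Gamma$. For each $a\vee b\in\Gamma^\circ$ the node $\Gamma$ has the parents

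$$(\Gamma^\circ\setminus\{a\vee b\})\cup[a]\qquad\text{and}\qquad(\Gamma^\circ\setminus\{a\vee b\})\cup[b].$$

The total length of the terms decreases when we pass to a parent, so $N_s$ is acyclic. Its sources are the nodes without joins. Assign to a variable $x$ the closed set $cl(\{\Gamma:x\in\Gamma\})$, and let $\|u\|$ denote the resulting value of a term $u$ in $G(N_s)$.

We claim that $[u]\subseteq\Gamma$ implies $\Gamma\in\|u\|$ for every subterm $u$ of $s$. We use induction on $u$. Variables and meets are clear. Let $a\vee b\in\Gamma$ and follow a history of $\Gamma$ backwards. The term $a\vee b$ stays in the node until a step that replaces it by $[a]$ or $[b]$, and such a step occurs because a source contains no joins. So the history meets $\|a\|\cup\|b\|$, and the claim follows.

Now label $\Gamma$ by the element $\bigwedge\Gamma$ of the free Leibniz lattice on the variables of $s$ and $t$. If $\Gamma$ is not a source, Lemma 8 shows that $\bigwedge\Gamma^\circ$ is below the join of the labels of the parents, and hence so is $\bigwedge\Gamma$. By Lemma 9 all sets $\varphi(u)$ are closed. Since $\varphi$ is monotone and preserves meets, induction gives $\|u\|\subseteq\varphi(u)$ for every term $u$. Therefore

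$$[s]\in\|s\|\subseteq\|t\|\subseteq\varphi(t).$$

The label of $[s]$ is $s$, so $s\le t$ in the free Leibniz lattice. ■

In particular, the causal loop of Example 7 satisfies every identity of the graphical closure lattices of posets.

## 5 Networks with feedback

A lattice $L$ is *locally embeddable* in a class of lattices if every finite non-empty $T\subseteq L$ has an injective map into a member of the class that preserves those binary joins and meets whose arguments and values lie in $T$. In that case $L$ satisfies every universal sentence that holds in the class. To see this, let $T$ consist of the values of all subterms in a putative counterexample.

The following notation is used in this section and the next. Let $T$ be a finite non-empty subset of a Leibniz lattice. Let $S$ be the closure of $\{a\vee b:a,b\in T\}$ under meets, so that $S$ is finite and contains $T$. An element $x\in S$ is *plain* if no pair from $T$ is active at $x$. If $x$ is not plain, we let $x^+$ be the meet of the elements $a\vee b$, taken over all pairs $(a,b)$ from $T$ that are active at $x$. We let $B_x$ consist of the elements $x^+\wedge a$ and $x^+\wedge b$ for these pairs. Lemma 8 gives

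$$x\le x^+=\bigvee B_x,\qquad B_x\subseteq S,\qquad\text{and no member of }B_x\text{ is}\ge x.\tag{1}$$

This is the point of the Leibniz identity. All the ways in which $x$ is determined can be merged into one, and so $x$ can be given a single set of parents.

We also need the theorem of Jónsson & Kiefer (1962) that in a join-semidistributive lattice an equality $w=\bigvee_i a_i=\bigvee_j b_j$ of finite joins implies $w=\bigvee_{i,j}(a_i\wedge b_j)$. The idea of applying it to a finite meet-closed set is taken from Adaricheva, Gorbunov & Tumanov (2003).

**Theorem 12** *For a lattice $L$ the following conditions are equivalent:*

1. *$L$ is a join-semidistributive Leibniz lattice.*
2. *$L$ is locally embeddable in the lattices $G(N)$, where $N$ ranges over all networks.*
3. *$L$ satisfies every universal sentence that holds in all these lattices.*

*In particular, a finite lattice embeds in some $G(N)$ if and only if it satisfies 1.*

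**Proof.** We have noted 2 ⇒ 3, and Theorem 5 gives 3 ⇒ 1. Assume 1 and fix $T$.

The nodes of $N$ are the elements of $S$, each labelled by itself. Plain elements are sources. The parents of any other element $x$ are all $y\in S\setminus\{x\}$ with $y\le x^+$, and by (1) there is at least one. The map $\varphi$ of Lemma 9 is injective on $S$. If a pair $(a,b)$ from $T$ is active at $x$, then all parents of $x$ are below $a\vee b$. By Lemma 9 it only remains to prove that $\varphi(a)$ is closed for each $a\in S$.

Put $I=cl(\varphi(a))$ and suppose that $I\neq\varphi(a)$. Let $u\in I\setminus\varphi(a)$. By Lemma 2 we have $u\notin\partial I$. Thus $u$ is not plain, and $I$ contains every element of $S$ below $u^+$. It follows that $I$ is a downset of $S$, and that $B_u\subseteq I$ for every such $u$.

Put $w=\bigvee I$, so that $w\nleq a$. By the theorem of Jónsson and Kiefer, the non-empty downsets of $S$ with join $w$ are closed under intersection. Let $C\subseteq I$ be the least of them. Since $w\nleq a$, the set $C$ has a maximal element $c$ with $c\nleq a$. Consider the downset

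$$C'=\{y\in I:y\ngeq c\}.$$

It contains $C\setminus\{c\}$ and $B_c$. Since $c\le\bigvee B_c$, its join is $w$. But $c\notin C'$, which contradicts the choice of $C$. ■

## 6 Acyclic networks

**Theorem 13** *For a lattice $L$ the following conditions are equivalent:*

1. *$L$ is a Leibniz lattice that satisfies foundation.*
2. *$L$ is locally embeddable in the lattices $G(N)$, where $N$ ranges over all acyclic networks.*
3. *$L$ satisfies every universal sentence that holds in the graphical closure lattices of all finite posets.*

**Proof.** Proposition 10 gives 2 ⇒ 3, and Theorem 5 gives 3 ⇒ 1. Assume 1 and fix $T$.

Let $R_0$ be the set of plain elements of $S$. It contains the least element of $S$. Obtain $R_{k+1}$ from $R_k$ by adding each $x\in S\setminus R_k$ that lies below every upper bound in $S$ of the set

$$\{r\in R_k:r\le x^+\}.$$

Let this non-empty set be the set of parents of $x$. We get an acyclic network on $R=\bigcup_kR_k$ with $R_0$ as its set of sources. Label each node by itself.

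Let $a\in S$. If all parents of a non-source $x$ are below $a$, then $x\le a$ by construction. So $\varphi(a)$ is closed by Lemma 2. By Lemma 9 the map $\varphi$ preserves the meets and joins of elements of $T$. To prove that it is injective, we show that every element of $S$ is a join of elements of $R$.

For $u\in S\setminus R$ let $u_*$ be the join in $L$ of the elements of $S$ strictly below $u$. Put $U=\{u\in S\setminus R:u_*<u\}$. By induction along the order, every element of $S$ is a join of elements of $R\cup U$. So it suffices to prove that $U$ is empty. We show that every pair in $P=\{(u,u_*):u\in U\}$ is explained by $P$.

Let $u\in U$. Since $u$ is never added to $R$, the set $\{r\in R:r\le u^+\}$ has an upper bound $y\in S$ with $u\nleq y$. List the elements of $U$ that are below $u^+$ and not above $u$ as $u_1,\dots,u_m$, in an order that extends the order of $L$. Put $w_k=y\vee u_1\vee\dots\vee u_k$. We check the conditions of Definition 4.

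- The elements $u\wedge y$ and $u\wedge u_k$ belong to $S$ and are strictly below $u$. Hence they are below $u_*$.
- By (1), each member of $B_u$ is a join of elements of $R\cup U$ that are below $u^+$ and not above $u$. Each of these is below $y$ or is one of the $u_k$. Hence $u\le\bigvee B_u\le w_m$.
- The element $(u_k)_*$ is a join of elements of $R\cup U$ strictly below $u_k$. Each of these is below $y$ or equals some $u_j$ with $j<k$. Hence $(u_k)_*\le w_{k-1}$.

Foundation now gives $u\le u_*$ for all $u\in U$, so $U$ is empty. ■

For finite Leibniz lattices, foundation reduces to a familiar condition. Let $J(L)$ be the set of non-zero join-irreducible elements of a finite lattice $L$, and let $p_*$ be the lower cover of $p\in J(L)$. For distinct $p,q\in J(L)$ one writes $p\,D\,q$ if there is a $y\ge q_*$ with $p\le q\vee y$ and $p\nleq y$. The lattice is *lower bounded* if and only if $D$ has no cycle (Freese, Ježek & Nation, 1995, Chapter 2).

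**Theorem 14** *For a finite lattice $L$ the following conditions are equivalent:*

1. *$L$ embeds in the graphical closure lattice of a finite poset.*
2. *$L$ is a lower bounded Leibniz lattice.*
3. *$L$ embeds in $G(N)$ for an acyclic network $N$ with $|J(L)|$ nodes.*

*There is no embedding of $L$ for a network with fewer than $|J(L)|$ nodes.*

**Proof.**

1 ⇒ 2. By Theorem 5 the lattice $L$ satisfies the Leibniz identity and foundation. Let $p\,D\,q$ with witness $y$. Then $p\nleq q$, since otherwise $p\le q_*\le y$. So $p\wedge y$ and $p\wedge q$ are below $p_*$, and $(p,p_*)$ is explained by $\{(q,q_*)\}$. A cycle of $D$ would therefore violate foundation.

2 ⇒ 3. Take $T=S=L$. The nodes are the elements of $J(L)$, labelled by themselves, and the plain ones are sources. Suppose that $p\in J(L)$ is not plain. By (1), the downset $\{q\in J(L):q\le p^+,\ q\ngeq p\}$ of $J(L)$ has join above $p$. Inside it choose a minimal downset $A$ with join above $p$, and let the parents of $p$ be the maximal elements of $A$. For each parent $q$, the element $y=\bigvee(A\setminus\{q\})$ witnesses $p\,D\,q$. Hence the network is acyclic. By Lemma 9 the map $\varphi$ is a homomorphism, and it is injective because every element of $L$ is a join of elements of $J(L)$.

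3 ⇒ 1. This is Proposition 10.

Finally, let $\psi$ be any embedding of $L$ in some $G(N)$. For $p\in J(L)$ choose a node $v\in\psi(p)\setminus\psi(p_*)$. Then $p$ is the least element whose image contains $v$, so different elements $p$ give different nodes. ■

**Example 15** *For $n\ge2$ let $H_n$ have sources $s_1,\dots,s_n$ and further nodes $p_1,\dots,p_n$, with indices modulo $n$. The parents of $p_i$ are $p_{i+1}$ and all $s_j$ with $j\ne i$. The sets $\emptyset$, $\{p_i\}$ and $Y_i=\{s_j:j\ne i\}$ are closed. For $Y_i$ this is seen from the histories $s_i\to p_j$ for $j\neq i$, and $s_i\to p_{i+1}\to p_i$. Since $\{p_i\}\le Y_i\vee\{p_{i+1}\}$, the pair $(\{p_i\},\emptyset)$ is explained by the pair $(\{p_{i+1}\},\emptyset)$. Hence $G(H_n)$ violates foundation.*

The lattice $G(H_2)$ is the lattice of intervals of a four-element chain. It is join-semidistributive, and hence semi-convex in the sense of LABN, but it embeds in the lattice of no acyclic network. So semi-convexity does not exclude all causal loops. The next theorem shows that no finite list of laws does.

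**Theorem 16** *If $n>2^k$ and $n\geq 2$, then every $k$-generated sublattice of $G(H_n)$ embeds in the lattice of an acyclic network. Consequently the laws of acyclic networks do not follow from those among them that have at most $k$ variables, for any $k$.*

**Proof.** There are two different sources $s_i$ and $s_j$ that belong to exactly the same generators. Call a set of nodes *balanced* if it contains both or neither of them. A source lies in $cl(A)$ only if it lies in $A$, so balanced sets are preserved by intersection, union and closure. Hence all members of the sublattice are balanced.

Delete the arrow $p_{i+1}\to p_i$ from $H_n$. The result $H'$ is acyclic and has the same sources. We claim that a balanced set $A$ has the same closure in $H'$ as in $H_n$.

Every history in $H'$ is a history in $H_n$. Conversely, consider a history in $H_n$ that avoids $A$ and uses the deleted arrow. It starts in a source outside $A$. Since $A$ is balanced, some source $s_l$ with $l\ne i$ is outside $A$. Replace the part of the history before its last visit to $p_i$ by the single node $s_l$. This gives a history in $H'$ of the same node that avoids $A$, and the claim follows.

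So the sublattice is also a sublattice of $G(H')$. Hence $G(H_n)$ satisfies all laws of acyclic networks in at most $k$ variables, although it violates foundation. ■

## 7 The complexity of the laws

Identities can be decided in polynomial time for all lattices, and the problem is coNP-complete for distributive lattices (Hunt, Rosenkrantz & Bloniarz, 1987). Our join resembles the operator AF of the temporal logic CTL, and Lück (2015) proved that satisfiability in the AF fragment is PSPACE-complete. His reduction uses negation, which is not available in a lattice. Like his, our first reduction encodes a proof tree of a quantified Boolean formula.

Both lower bounds use the following device. Let $N$ be an acyclic network whose nodes are *marked* with sets of variables, none of which is the variable $z$. Give every non-source one additional parent, which is a new source. Assign to $z$ the set of new nodes, and to every other variable the set of nodes marked with it. By Lemma 2 these sets are closed in the enlarged network. An old node belongs to $z\vee X_1\vee\dots\vee X_r$ if and only if each of its histories in $N$ meets $X_1\cup\dots\cup X_r$. Below, histories are always taken in $N$.

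**Theorem 17** *It is PSPACE-complete to decide whether an identity holds in the graphical closure lattices of all finite posets.*

**Proof.**

**Upper bound** By the proof of Theorem 11, the inequality $s\le t$ is valid if and only if $[s]\in\|t\|$ in $N_s$. In an acyclic network, $v\in cl(A)$ if and only if $v\in A$ or $v$ is a non-source with all parents in $cl(A)$. This gives a recursive test for $\Gamma\in\|u\|$. Each call passes to a proper subterm of $u$ or to a parent of $\Gamma$, so the depth is at most $|t|+|s|^2$ and polynomial space suffices.

**The reduction** Let $\Phi=Q_1p_1\dots Q_np_n\,\psi$ be a quantified Boolean formula, where $\psi$ is a conjunction of non-empty clauses. Deciding its truth is PSPACE-complete (Stockmeyer & Meyer, 1973). The literals $p_k$ and $\neg p_k$ have *level* $k$. We use variables $z$, $z_k$, $e_k$, and a variable $m_\ell$ for each literal $\ell$. For $\ell$ of level $k$ put

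$$M_\ell=z\vee m_\ell,\qquad E_\ell=e_k\wedge M_\ell,\qquad C_k=z\vee z_k\vee e_k,$$

$$O_k=\begin{cases}z\vee z_k\vee E_{p_k}\vee E_{\neg p_k}&\text{if }Q_k=\exists,\\ (z\vee z_k\vee E_{p_k})\wedge(z\vee z_k\vee E_{\neg p_k})&\text{if }Q_k=\forall.\end{cases}$$

Let $V_k$ consist of the $m_\ell$ of level less than $k$, together with the $e_j$ and $z_j$ with $j>k$. Define

$$t_{n+1}=z\vee\bigvee_{K\text{ a clause}}\ \bigwedge_{\ell\in K}M_{\neg\ell},\qquad t_k=z\vee z_k\vee(e_k\wedge t_{k+1})\vee\bigvee_{b\in V_k}(b\wedge C_k).$$

These terms have polynomial length. We show that $O_1\wedge\dots\wedge O_n\le t_1$ is valid if and only if $\Phi$ is false. A *position of stage $k$* is a set $\alpha$ consisting of one literal of each level less than $k$. It is *losing* if the rest of $\Phi$ is false under $\alpha$.

**If $\Phi$ is false** For $\alpha$ of stage $k$ put $\sigma_\alpha=\bigwedge_{\ell\in\alpha}M_\ell\wedge\bigwedge_{j\ge k}O_j$. We prove by downward induction that $\sigma_\alpha\le t_k$ in every Leibniz lattice when $\alpha$ is losing. The case $\alpha=\emptyset$ is the desired inequality. For $k=n+1$ the claim holds because $\alpha$ falsifies a clause.

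Let $k\le n$. If $Q_k=\exists$ put $\sigma=\sigma_\alpha$. If $Q_k=\forall$, obtain $\sigma$ from $\sigma_\alpha$ by keeping only one factor of $O_k$, chosen so that its literal extends $\alpha$ to a losing position. Then $\sigma_\alpha\le\sigma\le C_k$. By Lemma 8, $\sigma$ is a join of elements $\sigma\wedge g$, where $g$ is of one of three kinds.

- $g$ is $z$ or $z_k$. Then $g\le t_k$.
- $g\le b$ for some $b\in V_k$. Then $\sigma\wedge g\le b\wedge C_k\le t_k$.
- $g=E_\ell$, where $\ell$ has level $k$ and $\alpha\cup\{\ell\}$ is losing. Then $\sigma\wedge g\le e_k\wedge\sigma_{\alpha\cup\{\ell\}}\le e_k\wedge t_{k+1}\le t_k$.

**If $\Phi$ is true** Take the tree of positions of a winning strategy. In this tree a position of stage $k\le n$ has one successor if $Q_k=\exists$ and two if $Q_k=\forall$. Introduce nodes $r_\alpha$ and $f_\alpha$ for each position $\alpha$ in the tree, and a node $q_\alpha$ for each $\alpha\ne\emptyset$. The *spine* of $\alpha$ is the path

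$$f_\alpha\to r_\alpha,\qquad f_\alpha\to q_\beta\to r_\beta\to r_\alpha,\qquad\text{or}\qquad f_\alpha\to q_\gamma\to r_\gamma\to q_\beta\to r_\beta\to r_\alpha,$$

according as $\alpha$ has no successor, one successor $\beta$, or two successors $\beta,\gamma$. The union of the spines is a tree directed towards $r_\emptyset$, and its sources are the nodes $f_\alpha$. For $\alpha$ of stage $k$, mark $f_\alpha$ with all $m_\ell$ for $\ell\in\alpha$ and all $z_j$ for $j\ne k$. For each successor $\beta=\alpha\cup\{\ell\}$, mark $r_\beta$ with $e_k$ and $q_\beta$ with $m_\ell$.

A history of this node $r_\beta$ passes through $q_\beta$ or starts in some $f_\delta$ with $\delta\supseteq\beta$. Hence $r_\beta\in E_\ell$. A history of $r_\emptyset$ either starts in a node marked $z_k$ or contains the whole spine of a position of stage $k$. Hence $r_\emptyset\in O_k$ for all $k$.

Finally we prove by downward induction that the spine of a position $\alpha$ of stage $k$ avoids all joinands of $t_k$, so that $r_\alpha\notin t_k$. If $k=n+1$, every clause contains some $\ell\in\alpha$. The spine carries no mark $m_{\neg\ell}$, so it avoids $M_{\neg\ell}$. If $k\le n$, the spine carries no mark $z_k$. Its nodes marked $e_k$ lie outside $t_{k+1}$ by the induction hypothesis. The only node on it that can have a mark in $V_k$ is the source $f_\alpha$, and $f_\alpha\notin C_k$. Thus $r_\emptyset\notin t_1$, and the inequality fails. ■

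**Theorem 18** *It is EXPTIME-complete to decide whether a quasi-identity holds in $G(N)$ for all networks $N$. The same is true for acyclic networks.*

**Proof.**

**Upper bound** Satisfiability in CTL is decidable in exponential time, and satisfiable formulas have finite models (Emerson & Halpern, 1985). Nodes without a history may be deleted from a network without changing its lattice. Reverse the arrows, put a loop at each source, and let a proposition $\mathit{src}$ hold at the sources. The closure of the set defined by a formula $\theta$ is then defined by

$$\neg\mathsf E[(\neg\theta\wedge\neg\mathit{src})\ \mathsf U\ (\neg\theta\wedge\mathit{src})].$$

Introduce a proposition for each subterm and impose its definition under $\mathsf{AG}$, interpreting variables as closures of arbitrary sets. Impose the hypotheses of the quasi-identity under $\mathsf{AG}$, and let the conclusion fail at the root. Add $\mathsf{AG\,EF}\,\mathit{src}$, or $\mathsf{AG\,AF}\,\mathit{src}$ in the acyclic case.

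A counterexample to the quasi-identity gives a model of this formula. Conversely, a finite model gives a counterexample. Its nodes are the states reachable from the root, its sources are the states that satisfy $\mathit{src}$, and the parents of any other state are its successors other than itself.

**The reduction** Acceptance by alternating Turing machines in polynomial space is EXPTIME-complete (Chandra, Kozen & Stockmeyer, 1981). We may assume that all computations halt, that the head moves in every step, and that there are at least two cells and an accepting state. Write a configuration as a set $\alpha$ of atoms: one for the state together with the head position, and one for the content of each cell.

A *rule* $\rho$ has a premise $\pi_\rho$ and a set of outcomes. The premise consists of a state atom and a content atom for the scanned cell. The rule *applies* to $\alpha$ if $\pi_\rho\subseteq\alpha$, and an outcome $\delta$ then gives the successor $(\alpha\setminus\pi_\rho)\cup\delta$. For each premise, an existential state has one rule per transition, and a universal state has one rule with all transitions as outcomes. An accepting state has one rule without outcomes, and a rejecting state has no rule.

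Thus $\alpha$ is accepting if and only if some applicable rule gives only accepting successors. For every configuration some rule does not apply, and no rule applies to a successor that it has just produced.

We use variables $z$, $e$, $z_\rho$, and a variable $m_p$ for each atom $p$. Put $M(\beta)=\bigwedge_{p\in\beta}(z\vee m_p)$ and

$$C_\rho=z\vee z_\rho\vee\bigvee_{\delta\text{ an outcome of }\rho}(e\wedge M(\delta)),\qquad T_\rho=z\vee z_\rho\vee\bigvee_{p\notin\pi_\rho}(m_p\wedge C_\rho).$$

The quasi-identity has the hypotheses

$$e\wedge M(\pi_\rho)\le C_\rho\qquad\text{and}\qquad e\wedge T_\rho\le z\qquad\text{for all rules }\rho.$$

Its conclusion is $e\wedge M(\alpha_0)\le z$, where $\alpha_0$ is the initial configuration.

**If the machine accepts** In any Leibniz lattice satisfying the hypotheses, we show by induction on the remaining running time that $e\wedge M(\alpha)\le z$ for every reachable accepting $\alpha$. Let $\rho$ apply to $\alpha$ and give only accepting successors, and put $\sigma=C_\rho\wedge M(\alpha\setminus\pi_\rho)$.

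By Lemma 8, $\sigma$ is the join of its meets with $z$, with $z_\rho$, with the $m_p$ for $p\in\alpha\setminus\pi_\rho$, and with the elements $e\wedge M(\delta)$. Meets of the first three kinds are below $T_\rho$. Meets of the last kind are below $z$ by the induction hypothesis. Hence $\sigma\le T_\rho$, and

$$e\wedge M(\alpha)\le e\wedge\sigma\le e\wedge T_\rho\le z.$$

**If the machine rejects** For each reachable non-accepting configuration $\alpha$ introduce a node $r_\alpha$ marked $e$. For each rule $\rho$ give it a parent $q_{\alpha,\rho}$, marked with all $z_\tau$ for $\tau\ne\rho$.

- If $\rho$ does not apply to $\alpha$, then $q_{\alpha,\rho}$ is a source, and it is also marked with the $m_p$ for $p\in\alpha$.
- If $\rho$ applies, then $q_{\alpha,\rho}$ is also marked with the $m_p$ for $p\in\pi_\rho$. Its only parent is $r_\beta$, where $\beta$ is a chosen non-accepting successor of $\alpha$ under $\rho$.

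This network is acyclic because all computations halt.

We have $r_\alpha\in z\vee m_p$ if and only if $p\in\alpha$. Indeed, if $p\notin\alpha$, a rule that does not apply gives a history without the mark $m_p$. If $p\in\alpha$, then each $q_{\alpha,\rho}$ is marked $m_p$ or has a parent $r_\beta$ with $p\in\beta$, and induction applies. In particular the conclusion fails at $r_{\alpha_0}$.

A node in $e\wedge M(\pi_\rho)$ is a node $r_\alpha$ such that $\rho$ applies to $\alpha$. Each of its histories passes through a node marked $z_\rho$, or through the parent $r_\beta$ of $q_{\alpha,\rho}$, which lies in $e\wedge M(\delta)$ for an outcome $\delta$ of $\rho$. So the first hypothesis holds.

For the second hypothesis, consider any $r_\alpha$ and $\rho$. Take the history $q_{\alpha,\rho}\to r_\alpha$ if $\rho$ does not apply to $\alpha$, and the history $q_{\beta,\rho}\to r_\beta\to q_{\alpha,\rho}\to r_\alpha$ if it does. This history carries no mark $z_\rho$. Only its first node can have a mark $m_p$ with $p\notin\pi_\rho$, and that node is a source outside $C_\rho$. Hence $r_\alpha\notin T_\rho$, and $e\wedge T_\rho$ is empty.

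So the quasi-identity holds in all networks if the machine accepts, and fails in an acyclic network if it rejects. ■

## 8 Discussion

The results separate three features of a causal structure.

**One mechanism for each variable** In a database an attribute may be determined in several unrelated ways, as in Example 6. In a network every variable has a single set of parents. The Leibniz identity expresses this, and by Theorem 11 it accounts for all identities.

**Influence starts at the sources** Join-semidistributivity holds because every closed set is generated by its boundary, where the histories enter it. This is true with or without feedback, and by Theorem 12 networks with feedback have no further laws.

**No circular explanation** Acyclicity contributes exactly the foundation scheme. Theorem 16 is an analogue, for functional dependence in acyclic networks, of the theorem of Studený (1992) that conditional independence has no finite complete axiomatization. Here a finite axiomatization is recovered as soon as feedback is allowed.

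Our theorems concern the dependences forced by the graph, with intersection of closed sets as meet. Particular mechanisms, such as addition modulo 2, can create further dependences, and the resulting lattices need not obey these laws. The proof of Theorem 14 shows that for finite Leibniz lattices foundation follows from its instances with $m=1$. We have not determined whether these instances also suffice for infinite lattices.

## References

*A Lattice Approach to Bayesian Networks*. Manuscript. Cited as LABN.

Adaricheva, K. V., Gorbunov, V. A., & Tumanov, V. I. 2003. Join-semidistributive lattices and convex geometries. *Advances in Mathematics*, **173**, 1–49.

Chandra, A. K., Kozen, D. C., & Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM*, **28**, 114–133.

Emerson, E. A., & Halpern, J. Y. 1985. Decision procedures and expressiveness in the temporal logic of branching time. *Journal of Computer and System Sciences*, **30**, 1–24.

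Freese, R., Ježek, J., & Nation, J. B. 1995. *Free Lattices*. Mathematical Surveys and Monographs, vol. 42. American Mathematical Society.

Geiger, D., Verma, T., & Pearl, J. 1990. Identifying independence in Bayesian networks. *Networks*, **20**, 507–534.

Harremoës, P. 2015. *Lattices with non-Shannon Inequalities*. arXiv:1502.04336.

Hunt, H. B., Rosenkrantz, D. J., & Bloniarz, P. A. 1987. On the computational complexity of algebra on lattices. *SIAM Journal on Computing*, **16**, 129–148.

Jónsson, B., & Kiefer, J. E. 1962. Finite sublattices of a free lattice. *Canadian Journal of Mathematics*, **14**, 487–497.

Lawvere, F. W. 1991. Intrinsic co-Heyting boundaries and the Leibniz rule in certain toposes. *In: Category Theory*. Lecture Notes in Mathematics, vol. 1488. Springer.

Lück, M. 2015. *Quirky Quantifiers: Optimal Models and Complexity of Computation Tree Logic*. arXiv:1510.08786.

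Nakamura, M. 2003. Excluded-minor characterizations of antimatroids arisen from posets and graph searches. *Discrete Applied Mathematics*, **129**, 487–498.

Semenova, M., & Wehrung, F. 2004. Sublattices of lattices of order-convex sets, I. The main representation theorem. *Journal of Algebra*, **277**, 825–860.

Stockmeyer, L. J., & Meyer, A. R. 1973. Word problems requiring exponential time. *Pages 1–9 of: Proceedings 5th ACM Symposium on Theory of Computing*.

Studený, M. 1992. Conditional independence relations have no finite complete characterization. *In: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B. Kluwer.
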